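# H₁-ISS Gains of Coupled Linear ODEs and Homogeneous Hyperbolic PDEs: LMI Bounds That Converge to Within a Factor √(π/2) of the Exact Value

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider homogeneous linear hyperbolic partial differential equations (PDEs) with constant speeds, coupled at the boundary with linear ordinary differential equations (ODEs) and driven by filtered bounded disturbances. Carvalho et al. (2026) gave sufficient linear matrix inequalities (LMIs) for input-to-state stability (ISS) of these systems in the H₁-norm, with a bound on the ISS gain. We show that this bound can exceed the least gain $\varrho_*$ by an arbitrarily large factor, and we replace it by one of guaranteed accuracy. For every ISS system in the class, with commensurate or incommensurate speeds, two LMIs give a bound between $\varrho_*$ and $\sqrt{\pi/2}\,\varrho_*+\varepsilon$. For a fixed system their size is polynomial in $1/\varepsilon$. The constant is sharp for these LMIs, and achieving any smaller one is NP-hard. A condition of exponential size approximates $\varrho_*$ itself. Given one stabilizing static gain, the same LMIs design controllers with delays whose certified gains converge to at most $\sqrt{\pi/2}$ times the infimum over linear ODE controllers of all orders. A variant returns ODE controllers, with the same guarantee for a prescribed direct feedthrough.

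**Keywords:** Hyperbolic systems, input-to-state stability, ultimate bounds, boundary control, LMIs.

## 1. Introduction

Input-to-state stability is the standard framework for describing how persistent disturbances affect a PDE (Mironchenko and Prieur, 2020). For hyperbolic systems it is usually established with weighted Lyapunov functionals (Bastin and Coron, 2016). For instance, Bastin et al. (2020) obtained sup-norm estimates, Ferrante and Prieur (2021) minimized a certified ISS gain by semidefinite programming, and Coutinho et al. (2024) treated coupled ODE-PDE systems in the L₂-norm. These methods bound the gain from above without controlling the distance to its least value. In other directions, Karafyllis (2020) characterized least gains of linear systems, and Hillebrecht and Unger (2026) estimated gains of analytic systems from finite-dimensional approximations. Bajodek et al. (2022) proved that a hierarchy of LMIs is necessary for the stability of retarded systems. The closest accuracy guarantee that we know is due to Didier et al. (2022). They use one multiplier per time step to bound a worst-case quadratic regret within a factor $\pi/2$, for finite-dimensional discrete-time systems on a finite horizon.

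Recently, Carvalho et al. (2026) derived LMI conditions for ISS analysis and boundary control in the H₁-norm. Their conditions are only sufficient. They force the closed-loop reflection matrix to have spectral radius below $e^{-1/2}$, they limit the decay rate, and their design version needs a diagonal disturbance filter. For the same class of systems we prove the following.

- Every ISS system admits LMI bounds that converge to at most $\sqrt{\pi/2}<1.254$ times its least gain. The limit is below the bound given by any functional satisfying the Lyapunov lemma of Carvalho et al. (Theorem 1). The latter bound has unbounded conservatism already for two transport equations (Section 6.1).
- The factor $\sqrt{\pi/2}$ can be removed at exponential cost (Proposition 1). It cannot be lowered in polynomial time unless P = NP (Theorem 2).
- Given a stabilizing static gain, the guarantees extend to output-feedback design, for every Hurwitz disturbance filter (Theorem 3).

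The constant comes from the little Grothendieck inequality (Grothendieck, 1953; Rietz, 1974; Nesterov, 1998). The main difficulty is the reduction to finite matrices. In the H₁-norm the input-to-state map contains pure delays, so it is not compact and is not norm-continuous in the speeds. Gumussoy and Michiels (2011) describe the related sensitivity of H∞ norms. We deal with this by randomly resampling the disturbance (Lemma 2).

Section 2 states the problems and Section 3 characterizes ISS and the least gain. Sections 4 and 5 treat analysis and design. Section 6 gives examples, and Section 7 concludes.

### Notation

The symbol $|\cdot|$ denotes the Euclidean or spectral norm, and $|k|_1$, $|k|_\infty$ are the usual vector norms. We write $\mathbb E$ for expectation and $\star$ for a symmetric block. Measures are matrix-valued and have the form $\mu=\sum_k a_k\delta_{t_k}+f$, where $f$ is a density. We set $\|\mu\|=\sum_k|a_k|+\int|f|$ and denote the Laplace transform by $\hat\mu$. Kernels and signals on $\mathbb R_+$ are extended by zero, and $\operatorname{Var}f$ is the total variation of $f$ on $\mathbb R$. Thus $\|f(\cdot+c)-f\|\le|c|\operatorname{Var}f$. We abbreviate root mean square to rms.

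## 2. Problem Formulation

For $t\ge0$ and $z\in[0,1]$, consider the plant

$$
\begin{aligned}
\partial_t\xi&=-\Lambda\partial_z\xi, & \xi(t,0)&=H\xi(t,1)+B_uu+B_vv,\\
\dot v&=Mv+B_ww, & y&=\xi(t,1)+D_vv,
\end{aligned}\tag{1}
$$

and the controller

$$u=K_1\eta+K_2y,\qquad \dot\eta=R\eta+Sy.\tag{2}$$

Here $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)>0$, the matrix $M$ is Hurwitz, and $v,w,\eta$ have dimensions $n_v,n_w,n_\eta$. The state is $X=(\xi,v,\eta)$, with norm

$$\|X\|^2=\|\xi\|_{L^2}^2+\|\partial_z\xi\|_{L^2}^2+|v|^2+|\eta|^2.\tag{3}$$

Initial states have finite norm and satisfy the boundary condition. The method of characteristics then gives a unique H₁ solution under the following assumption.

**A1.** The disturbance $w$ is measurable and $|w(t)|\le1$.

*Remark 1.* Carvalho et al. define the state norm as the sum of the four norms in (3), which lies between $\|X\|$ and $2\|X\|$. The coercivity constant that they compute, and hence their numerical radii, correspond to (3). They also require $w\in L^2$. By causality, this does not affect the estimate (4) below.

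We address two problems.

**P1.** Given (2), certify ISS and bound the least gain with guaranteed accuracy.

**P2.** Design a controller whose certified gain is within a guaranteed factor of the best gain achievable with (2).

## 3. H₁-ISS Characterization

**Definition 1.** System (1)–(2) is ISS if there are $\alpha,\rho>0$ and $\varrho\ge0$ such that all solutions satisfy

$$\|X(t)\|\le\rho e^{-\alpha t}\|X(0)\|+\varrho\|w\|_\infty,\qquad t\ge0.\tag{4}$$

The least gain $\varrho_*$ is the infimum of these $\varrho$.

Put $\tau_i=1/\lambda_i$, $\bar\tau=\max_i\tau_i$ and $\Delta=\operatorname{diag}(\delta_{\tau_i})$. Let $A=H+B_uK_2$, $B=B_v+B_uK_2D_v$ and $x(t)=\xi(t,0)$. For $a>0$ let $e_a(t)=e^{-at}$ on $\mathbb R_+$. We take $a=1$ unless stated otherwise. For zero initial data,

$$
\begin{bmatrix}x\\ \eta\end{bmatrix}=\kappa*\begin{bmatrix}x\\ \eta\end{bmatrix}+\nu*v,\qquad
\kappa=\begin{bmatrix}A\Delta&B_uK_1\delta_0\\ e_a*S\Delta&e_a(R+aI)\end{bmatrix},\quad
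\nu=\begin{bmatrix}B\delta_0\\ e_aSD_v\end{bmatrix}.
$$

Since $\kappa*\kappa$ has no atom at zero, the series $\Theta=\sum_{k\ge0}\kappa^{*k}$ converges on bounded intervals. Its restriction $\Theta_T$ to $[0,T]$ can be computed by the method of steps. Define

$$
E_T=\delta_0I-(\delta_0I-\kappa)*\Theta_T,\qquad
\chi(s)=\det\begin{bmatrix}I-A\hat\Delta(s)&-B_uK_1\\-S\hat\Delta(s)&sI-R\end{bmatrix}.
$$

Then $\chi_a(s):=\det(I-\hat\kappa(s))=\chi(s)/(s+a)^{n_\eta}$. Let $-\alpha_*$ be the supremum of the real parts of the zeros of $\chi(s)\det(sI-M)$.

Next we represent the state norm. Let $\Phi_x,\Phi_\eta$ be the block rows of $\Theta*\nu$. With $g_v(t)=e^{Mt}B_w$ and $\dot g_v=B_w\delta_0+Mg_v$, set

$$
\mu=\begin{bmatrix}\Lambda^{1/2}\Phi_x*g_v\\ \Lambda^{-1/2}\Phi_x*\dot g_v\end{bmatrix},\qquad
g=\begin{bmatrix}g_v\\ \Phi_\eta*g_v\end{bmatrix}.\tag{5}
$$

Let $J(s)$ be the $2n\times2n$ diagonal matrix whose entries $i$ and $n+i$ equal $1_{[0,\tau_i]}(s)$. For $\omega:\mathbb R\to\mathbb R^{n_w}$ define

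$$
\mathcal T\omega=\Big(s\mapsto J(s)\!\int\!\mu(dt)\,\omega(s+t),\ \int\! g(t)\omega(t)\,dt\Big)\in L^2(\mathbb R;\mathbb R^{2n})\times\mathbb R^{n_v+n_\eta}.\tag{6}
$$

Since $\xi_i(t,z)=x_i(t-\tau_iz)$, a change of variables gives

$$\|X(t)\|=\|\mathcal T\omega\|,\qquad\omega(s)=w(t-s),\quad\text{when }X(0)=0.\tag{7}$$

**Definition 2.** The peak norm $\|\mathcal T\|_{\rm pk}$ is the supremum of $\|\mathcal T\omega\|$ over measurable $\omega$ with $|\omega(s)|\le1$ for all $s$. The mean-square norm $\|\mathcal T\|_{\rm ms}$ is the supremum of $(\mathbb E\|\mathcal T\omega\|^2)^{1/2}$ over jointly measurable random $\omega$ with $\mathbb E|\omega(s)|^2\le1$ for all $s$. We write $\gamma_*=\|\mathcal T\|_{\rm ms}$.

Minkowski's inequality gives

$$\|\mathcal T\|_{\rm pk}\le\|\mathcal T\|_{\rm ms}\le\sqrt{\bar\tau}\,\|\mu\|+\|g\|.\tag{8}$$

We use the following inversion theorem (Hille and Phillips, 1957, §4.18; Desoer and Vidyasagar, 1975). A finite square matrix measure on $\mathbb R_+$, consisting of atoms and a density, has a convolution inverse of the same type if and only if the determinant of its Laplace transform is bounded away from zero on $\operatorname{Re}s\ge0$.

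The next lemma is classical in substance (cf. Hale and Verduyn Lunel, 1993). We prove it in the form needed here.

**Lemma 1.** *The following are equivalent:*

*(a) system (1)–(2) is ISS;*

*(b) $\alpha_*>0$;*

*(c) $\|\Theta\|<\infty$;*

*(d) $\|E_T\|<1$ for some $T$.*

*In that case $\varrho_*=\|\mathcal T\|_{\rm pk}$, and for every $\alpha\in(0,\alpha_*)$ estimate (4) holds with $\varrho=\varrho_*$ and some $\rho$. The tails of $\Theta$ decay exponentially, and whenever $\|E_T\|<1$,*

$$\|\Theta-\Theta_T\|\le\frac{\|\Theta_T\|\,\|E_T\|}{1-\|E_T\|}.\tag{9}$$

*Proof:* Each zero $s$ of $\chi$ gives a smooth solution proportional to $e^{st}$ with $v=0$ and $w=0$. Hence (a) implies (b).

Assume (b), and let $0<\alpha<\min(a,\alpha_*)$. Suppose that $\chi_a(s_j)\to0$ with $\operatorname{Re}s_j\ge-\alpha$. Since $\chi_a\to1$ uniformly as $\operatorname{Re}s\to\infty$, we may assume that $\operatorname{Re}s_j$ converges. By Montel's theorem, a subsequence of $\chi_a(\cdot+i\operatorname{Im}s_j)$ converges locally uniformly. The limit is not identically zero and vanishes at $\lim\operatorname{Re}s_j$. Hurwitz's theorem then gives zeros of $\chi$ with real part above $-\alpha_*$, a contradiction. By the inversion theorem, $\|e^{\alpha t}\Theta\|<\infty$. With $a=1$, this proves (c) and the decay of the tails.

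Now take any $\alpha\in(0,\alpha_*)$ and $a>\alpha$. For $w=0$ we have $(x,\eta)=\Theta*\phi$, where $\phi$ collects the terms due to the initial data and

$$\|e^{\alpha t}\phi\|_{L^2}\le C\big(\|\xi(0)\|_{L^2}+|v(0)|+|\eta(0)|\big).$$

The time derivative of the solution satisfies the same equations, with L₂ initial data of size at most $C\|X(0)\|$. Young's inequality therefore bounds $e^{\alpha t}(x,\eta)$ in $H^1(\mathbb R_+)$ by a multiple of $\|X(0)\|$. This gives (4) for $w=0$. Superposition and (7) give (4) with $\varrho=\|\mathcal T\|_{\rm pk}$. No smaller value is possible, because $\mathcal T(\omega1_{[0,t]})\to\mathcal T\omega$ as $t\to\infty$.

Under (c), $I-\hat\kappa$ has a bounded inverse on $\operatorname{Re}s\ge0$. Since $\hat\kappa$ is Lipschitz on $\operatorname{Re}s\ge-1/2$, (b) follows. Also $E_T\to0$, which gives (d). Finally, (d) yields $\Theta=\Theta_T*\sum_kE_T^{*k}$, and hence (c) and (9). □

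Repeating a nearly worst input with growing pauses shows that $\varrho_*$ also equals the supremum of $\limsup_{t\to\infty}\|X(t)\|$ under A1. It is thus the radius of the smallest ultimate-bound ball.

## 4. Stability Analysis

Let $\Gamma$ be the additive group generated by $\tau_1,\dots,\tau_n$. Let $\sigma_1,\dots,\sigma_r>0$ be a $\mathbb Z$-basis of $\Gamma$. The speeds are commensurate exactly when $r=1$.

Call a pair $(\mu,g)$ *regular* if three conditions hold: its norms are finite, the atoms of $\mu$ form a locally finite subset of $\Gamma$, and the densities have finite variation.

For an ISS system, the pair (5) is regular. Its atoms lie at nonnegative integer combinations of the $\tau_i$. Moreover, $\Theta=\Theta_{\rm at}+\Theta_{\rm at}*\kappa_c*\Theta$, where $\Theta_{\rm at}$ is the atomic part of $\Theta$ and $\kappa_c$ is the density of $\kappa$. Convolution with a finite measure preserves finite variation.

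We now discretize a regular pair. Fix $T>0$, put $g_T=g1_{[0,T]}$, and write

$$\mu_T=\mu|_{[0,T]}=\sum_{k\in\mathbb Z^r,\ |k|_1\le\ell}a_k\delta_{\sigma\cdot k}+f$$

for some integer $\ell\ge1$. Choose an integer $L\ge\ell$, a step $h>0$, and $q\in\mathbb Z^r$ with

$$q_i\equiv(2L+1)^{i-1}\pmod{(2L+1)^r},\qquad|hq_i-\sigma_i|\le h(2L+1)^r.\tag{10}$$

Then $q\cdot k\ne0$ whenever $0<|k|_\infty\le2L$. Indeed, reducing $q\cdot k=0$ modulo successive powers of $2L+1$ gives $k_1=0$, then $k_2=0$, and so on. Set $d=L|\sigma-hq|_1$.

For $0\le i<\lfloor\bar\tau/h\rfloor$ and $j\in\mathbb Z$, put $J_i=J((i+1)h)$ and define

$$
F_0=\begin{bmatrix}\big[\sqrt h\,J_i\sum_{q\cdot k=j-i}a_k\big]_{ij}\\0\end{bmatrix},\qquad
F_c=\begin{bmatrix}\big[h^{3/2}J_if((j-i)h)\big]_{ij}\\ \big[h\,g_T(jh)\big]_j\end{bmatrix},\qquad
F_1=F_0+F_c.
$$

Only $N\le(T+\bar\tau+2d)/h+2$ block columns can be nonzero, and we keep these. The discretization error is

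$$
\begin{aligned}
\varepsilon={}&\sqrt{\bar\tau}\,\|\mu-\mu_T\|+\|g-g_T\|+\|\mu_T\|\big(\sqrt{8\bar\tau\ell/L}+\sqrt{nd}+\sqrt{nh}\big)\\
&+(d+h)\big(2\sqrt{\bar\tau}\operatorname{Var}f+\operatorname{Var}g_T\big).
\end{aligned}\tag{11}
$$

The two tails can be bounded explicitly using (9), and any upper bound may replace $\varepsilon$ below. If $r=1$, we instead take $h=\sigma_1/q$ for a positive integer $q$, set $d=0$, and omit the term containing $\|\mu_T\|$.

**Theorem 1.** *Suppose that $\|E_T\|<1$ for some $T$, which is necessary and sufficient for ISS of (1)–(2). For any discretization as above, let $\gamma^2$ be the minimum of $b_1+\dots+b_N$ subject to*

$$
\begin{bmatrix}D_b&\star\\F_0&I\end{bmatrix}\ge0,\qquad
\begin{bmatrix}D_b&\star\\F_1&I\end{bmatrix}\ge0,\qquad D_b=\operatorname{diag}(b_1I_{n_w},\dots,b_NI_{n_w}).\tag{12}
$$

*(a) We have $|\gamma-\gamma_*|\le\varepsilon$ and $\varrho_*\le\gamma_*\le\sqrt{\pi/2}\,\varrho_*$. Hence (4) holds with $\varrho=\gamma+\varepsilon$ for every $\alpha\in(0,\alpha_*)$, and*

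$$\varrho_*\le\gamma+\varepsilon\le\sqrt{\pi/2}\,\varrho_*+2\varepsilon.$$

*(b) An arbitrarily small error $\varepsilon$ is achieved with $N=O\big((\varepsilon^{-2}\log\varepsilon^{-1})^{r+2}\big)$. If $r=1$, then $N=O(\varepsilon^{-1}\log\varepsilon^{-1})$ suffices. The implied constants depend on the system.*

*(c) Let $V$ be any functional that vanishes at $X=0$ and satisfies, along solutions,*

$$V\ge\epsilon_1\|X\|^2,\qquad\dot V+(2\alpha+\beta)V\le\beta|w|^2,\tag{13}$$

*with $\epsilon_1,\alpha,\beta>0$. Then*

$$\gamma_*^2\le\gamma_V^2:=\frac{\beta}{(2\alpha+\beta)\epsilon_1}<\frac1{\epsilon_1}.$$

Every functional allowed by Lemma 1 of Carvalho et al. (2026) satisfies (13), and their radius is $\epsilon_1^{-1/2}$. So $\gamma+\varepsilon$ is strictly smaller than that radius once $\varepsilon$ is small.

The proof needs the following lemma, which moves the atoms onto the grid. The random selector in its proof is the min-wise sampling rule of Broder (1997).

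**Lemma 2.** *Let $\mathcal T_\sigma$ be the operator (6) of $(\mu_T,g_T)$. Let $\mathcal T_{\sigma'}$ be obtained by moving each atom from $\sigma\cdot k$ to $\sigma'\cdot k$, where $\sigma'=hq$. For each of the two norms in Definition 2,*

$$
\big|\|\mathcal T_\sigma\|-\|\mathcal T_{\sigma'}\|\big|\le\|\mu_T\|\big(\sqrt{8\bar\tau\ell/L}+\sqrt{nd}\big)+d\big(2\sqrt{\bar\tau}\operatorname{Var}f+\operatorname{Var}g_T\big).
$$

*Proof:* We bound $\|\mathcal T_\sigma\|-\|\mathcal T_{\sigma'}\|$ from above. The only arithmetic property used is that $\sigma'\cdot k\ne0$ for $0<|k|_\infty\le2L$. The vector $\sigma$ has this property too, so the reverse bound follows by symmetry.

Take $\iota>0$ smaller than all these numbers $|\sigma'\cdot k|$. Give the intervals $[j\iota,(j+1)\iota)$ independent labels, uniform on $[0,1]$. Let $U(s)$ be the label of the interval containing $s$. Put $\mathcal B=\{0,\dots,L-1\}^r$ and

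$$m(s)=\arg\min_{m\in\mathcal B}U(s-\sigma'\cdot m),\qquad c(s)=(\sigma-\sigma')\cdot m(s).$$

For each $s$, the vector $m(s)$ is uniform on $\mathcal B$, and $|c(s)|\le d$. Given an admissible $\omega$, take the labels independent of it and define

$$\omega'(s)=\omega(s+c(s)).$$

This input is admissible for the mean-square norm. If $|\omega|\le1$, each realization is admissible for the peak norm. In both cases $\mathbb E\|\mathcal T_{\sigma'}\omega'\|^2\le\|\mathcal T_{\sigma'}\|^2$.

*(i) Atoms.* Let $|k|_1\le\ell$. The vector $m(s+\sigma'\cdot k)-k$ minimizes $U(s-\sigma'\cdot m)$ over $m\in\mathcal B-k$. The labels indexed by $\mathcal B\cup(\mathcal B-k)$ belong to different intervals, so they are independent. The two minimizers agree unless the smallest of these labels has its index in the symmetric difference. This happens with probability at most $2\ell/L$. Outside that event,

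$$\omega'(s+\sigma'\cdot k)=\omega(s+c(s)+\sigma\cdot k).$$

Conditionally on the labels, each side has rms at most one. The two sides therefore differ by at most $\sqrt{8\ell/L}$ in rms.

*(ii) Densities.* Let $\phi$ be integrable with finite variation. Conditionally on $\omega$, the mean of $\int\phi\omega'$ is an average of integrals $\int\phi(t-c)\omega(t)\,dt$ with $|c|\le d$. It differs from $\int\phi\omega$ by at most $d\operatorname{Var}\phi$ in rms.

The values $\omega'(t)$ and $\omega'(t')$ are conditionally independent unless $t-t'$ lies within $\iota$ of the finite set $\sigma'\cdot(\mathcal B-\mathcal B)$. So the expected conditional variance of $\int\phi\omega'$ is at most $2\iota(2L)^r\|\phi\|\sup|\phi|$. Hence $\int\phi(\omega'-\omega)$ has rms at most $d\operatorname{Var}\phi+O(\sqrt\iota)$, uniformly over translates of $\phi$.

*(iii) Output.* Let $\zeta(s)=\int\mu_T(dt)\,\omega(s+t)$. Define $\zeta'$ in the same way from the moved atoms and $\omega'$. Steps (i) and (ii), with one more translation of $f$, show that $\zeta'(s)-\zeta(s+c(s))$ has rms at most

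$$\|\mu_T\|\sqrt{8\ell/L}+2d\operatorname{Var}f+O(\sqrt\iota),\tag{14}$$

uniformly in $s$. The law of $c(s)$ does not depend on $s$. Therefore

$$\mathbb E\!\int|J(s)\zeta(s+c(s))|^2ds=\frac1{L^r}\sum_{m\in\mathcal B}\mathbb E\!\int\big|J\big(s-(\sigma-\sigma')\cdot m\big)\zeta(s)\big|^2ds.$$

Shifting the windows by at most $d$ removes a set of total measure at most $nd$, and $\zeta(s)$ has rms at most $\|\mu_T\|$. The square root of the last expression is thus at least $(\mathbb E\|J\zeta\|_{L^2}^2)^{1/2}-\sqrt{nd}\,\|\mu_T\|$.

Integrating (14) over $[0,\bar\tau]$ now bounds the loss in the first component of (6). Step (ii) with $\phi=g_T$ bounds the loss in the second. Add the two losses, let $\iota\to0$, and take the supremum over $\omega$. □

*Proof of Theorem 1:* We proceed in five steps.

*(i) Reduction to matrices.* Starting from $\mathcal T_{\sigma'}$, make three replacements in order, for $s\in[ih,(i+1)h)$ with $i\ge0$ and $t\in[jh,(j+1)h)$.

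- Replace $J(s)$ by $J((i+1)h)$. This shrinks the windows on a set of measure at most $nh$, and costs at most $\sqrt{nh}\,\|\mu_T\|$.
- Replace $f(t-s)$ by $f((j-i)h)$. For each $s$, the $L^1(dt)$ error is at most $2h\operatorname{Var}f$. The cost is at most $2h\sqrt{\bar\tau}\operatorname{Var}f$.
- Replace $g_T(t)$ by $g_T(jh)$. The cost is at most $h\operatorname{Var}g_T$.

These bounds hold in both norms by Minkowski's inequality. Call the resulting operator $\mathcal T_h$. Together with (8) and Lemma 2, they give

$$\big|\|\mathcal T_h\|_{\rm pk}-\varrho_*\big|\le\varepsilon,\qquad\big|\|\mathcal T_h\|_{\rm ms}-\gamma_*\big|\le\varepsilon.\tag{15}$$

If $r=1$, neither the atoms nor the windows move, which justifies the shorter error formula.

We now use the lifting of sampled-data theory (Bamieh and Pearson, 1992). For $\vartheta\in[0,1)$, let $\boldsymbol\omega(\vartheta)$ have the $N$ blocks $\omega((j+\vartheta)h)$, and let $\bar\omega=\int_0^1\boldsymbol\omega$. Then

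$$
\|\mathcal T_h\omega\|^2=\int_0^1|F_0\boldsymbol\omega+F_c\bar\omega|^2d\vartheta=|F_1\bar\omega|^2+\int_0^1|F_0(\boldsymbol\omega-\bar\omega)|^2d\vartheta.\tag{16}
$$

*(ii) The LMIs compute the mean-square norm.* By Schur complements, (12) means $F_i^\top F_i\le D_b$ for $i=0,1$. Then (16) is at most $\int_0^1\boldsymbol\omega^\top D_b\boldsymbol\omega$. Taking expectations gives $\|\mathcal T_h\|_{\rm ms}\le\gamma$.

The LMIs are strictly feasible. Semidefinite duality gives $Z_0,Z_1\ge0$ such that each diagonal block of $Z_0+Z_1$ has trace one and

$$\operatorname{tr}(F_0Z_0F_0^\top)+\operatorname{tr}(F_1Z_1F_1^\top)=\gamma^2.$$

Let $\zeta_1$ be a centered Gaussian vector with covariance $Z_1$. Let $\zeta_0$ be a measurable 1-periodic function whose distribution over a period is centered Gaussian with covariance $Z_0$. With an independent $U$ uniform on $[0,1]$, put

$$\boldsymbol\omega(\vartheta)=\zeta_1+\zeta_0(\vartheta+U).$$

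Each block has rms one, and $\bar\omega=\zeta_1$. By (16), $\mathbb E\|\mathcal T_h\omega\|^2=\gamma^2$. Thus $\|\mathcal T_h\|_{\rm ms}=\gamma$, and (15) gives $|\gamma-\gamma_*|\le\varepsilon$.

*(iii) Construction of a bounded input.* This step adapts the Gaussian proof of the little Grothendieck inequality. Every centered Gaussian vector $Y$ satisfies

$$\mathbb E|Y|\ge\sqrt{2/\pi}\,(\mathbb E|Y|^2)^{1/2}.\tag{17}$$

To see this, normalize so that $|Y|^2=\sum_ip_iN_i^2$, with standard normal $N_i$ and weights $p_i\ge0$ of sum one. Concavity gives $|Y|\ge\sum_ip_i|N_i|$.

Keep the input $\omega$ of step (ii), and set

$$Y(\vartheta)=F_1^\top F_1\zeta_1+F_0^\top F_0\zeta_0(\vartheta+U).$$

For each $\vartheta$ this vector is centered Gaussian. Polarizing (16) gives $\langle\mathcal T_h\omega,\mathcal T_h\omega'\rangle=\int_0^1Y^\top\boldsymbol\omega'$ for every $\omega'$. Choose the blocks $\boldsymbol\omega'_j=Y_j/|Y_j|$, with $0/0=0$. Since $|\omega'|\le1$, Cauchy–Schwarz and (17) give

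$$
\gamma\|\mathcal T_h\|_{\rm pk}\ge\sum_j\int_0^1\mathbb E|Y_j|
\ge\sqrt{\frac2\pi}\sum_j\int_0^1(\mathbb E|Y_j|^2)^{1/2}
\ge\sqrt{\frac2\pi}\;\mathbb E\int_0^1Y^\top\boldsymbol\omega=\sqrt{\frac2\pi}\,\gamma^2.
$$

Hence $\gamma\le\sqrt{\pi/2}\,\|\mathcal T_h\|_{\rm pk}$.

The error (11) becomes arbitrarily small if we choose $T$ large, then $L$ large, then $h$ small. Passing to the limit in (15) gives $\gamma_*\le\sqrt{\pi/2}\,\varrho_*$. Together with (8) and Lemma 1, this proves (a).

*(iv) Size.* The tails in (11) decay exponentially by Lemma 1. The quantities $\|\mu_T\|$, $\operatorname{Var}f$ and $\operatorname{Var}g_T$ are bounded in $T$, and $\ell=O(T)$. It suffices to take $T$, $L$ and $h$ of orders $\log\varepsilon^{-1}$, $T\varepsilon^{-2}$ and $\varepsilon^2L^{-r-1}$, respectively. For $r=1$, take $h$ of order $\varepsilon$. This proves (b).

*(v) Comparison.* Put $\beta'=2\alpha+\beta$. Integrating (13) from $X(0)=0$ gives

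$$\|\mathcal T\omega\|^2\le\gamma_V^2\int_0^\infty\beta'e^{-\beta's}|\omega(s)|^2ds\tag{18}$$

for compactly supported $\omega$ with $|\omega|\le1$. Both sides are quadratic and continuous on $L^2$, so (18) holds for all compactly supported $\omega\in L^2$. Apply it to truncations of a mean-square admissible input, take expectations, and remove the truncation. This gives $\gamma_*\le\gamma_V$. □

Steps (i)–(iii) use only regularity of $(\mu,g)$, with $\varrho_*$ read as $\|\mathcal T\|_{\rm pk}$. The same is true of the next result, which removes the factor $\sqrt{\pi/2}$.

**Proposition 1.** *In the setting of Theorem 1, let $m\ge2$ be an integer. Let $\mathcal V$ be a finite subset of the unit ball of $\mathbb R^{n_w}$ whose convex hull contains the ball of radius $1-1/m$. Define*

$$\varrho_m^2=\max_{\omega^1,\dots,\omega^m\in\mathcal V^N}\ \frac1m\sum_{l=1}^m\Big|F_0\omega^l+F_c\frac{\omega^1+\dots+\omega^m}m\Big|^2.$$

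*Then*

$$\varrho_m-\varepsilon\le\varrho_*\le\frac m{m-1}\varrho_m+\sqrt{N/m}\,|F_c|+\varepsilon.$$

*Proof:* For the left inequality, use in (16) a function $\boldsymbol\omega$ with $m$ equal steps, and apply (15).

For the right inequality, take $|\omega|\le1$ and sample $\omega^l=\boldsymbol\omega(\vartheta_l)$ at independent uniform points. The expectation of $m^{-1}\sum_l|F_0\omega^l+F_c\bar\omega|^2$ is $\|\mathcal T_h\omega\|^2$. The sample mean differs from $\bar\omega$ by at most $\sqrt{N/m}$ in rms. So for some sample, the square root of the objective is at least $\|\mathcal T_h\omega\|-\sqrt{N/m}\,|F_c|$. Multiply this sample by $1-1/m$. Convexity of the objective and (15) complete the proof. □

A bound on $\varrho_m$ is a family of $|\mathcal V|^{Nm}$ second-order cone constraints, and hence of LMIs, affine in $F_0$ and $F_c$. The next theorem shows that superpolynomial cost is unavoidable unless P = NP.

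**Theorem 2.** *Consider the systems (1) with $u=0$, rational data, $\Lambda=I$, nilpotent $H$, $n_v=n_w=1$ and arbitrary $n$. They are all ISS, and the supremum of $\gamma_*/\varrho_*$ over those with $\varrho_*>0$ is $\sqrt{\pi/2}$. It is NP-hard to approximate $\varrho_*$ within any fixed factor smaller than $\sqrt{\pi/2}$.*

*Proof:* ISS follows from Lemma 1, because $\chi=1$. For a nonzero $C\in\mathbb Q^{p\times k}$, let

$$c=\max_{\varsigma\in\{\pm1\}^k}|C\varsigma|,\qquad c_{\rm sdp}^2=\max\{\operatorname{tr}(CZC^\top):Z\ge0,\ Z_{jj}=1\}.$$

We use two known facts. First, $\sup_Cc_{\rm sdp}/c=\sqrt{\pi/2}$ (Grothendieck, 1953; Rietz, 1974). Second, approximating $c$ within any smaller fixed factor is NP-hard (Briët et al., 2017, Theorem 1.3).

Fix an integer $m\ge1$. Scale $C$ so that some entry has modulus at least $m(k+1)$. Then $c^2\ge m(k+1)$. Take $n=k+p$, $M=-m$, $B_w=1$, and boundary conditions

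$$
\xi_1(t,0)=v,\qquad\xi_{j+1}(t,0)=\xi_j(t,1)\ \ (j<k),\qquad
\xi_{k+i}(t,0)=\sum_{j=1}^kC_{ij}\xi_j(t,1).
$$

The last $p$ entries of $x(t)$ form the vector $\sum_jC_jv(t-j)$, where the $C_j$ are the columns of $C$.

Suppose that $\dot\zeta=-m\zeta+\psi$ with zero past and $|\psi|\le c'$. Then $|\zeta|\le c'/m$ and

$$|\dot\zeta|^2+m^2|\zeta|^2+m\tfrac d{dt}|\zeta|^2=|\psi|^2.\tag{19}$$

Hence $\int_{t-1}^t(|\zeta|^2+|\dot\zeta|^2)\le(1+1/m)c'^2$. Apply this with $c'=1$ to each of the first $k$ channels, and with $c'=c$ to the last $p$ together. We obtain

$$\varrho_*^2\le(1+1/m)(c^2+k)+1\le(1+1/m)^2c^2.$$

For a lower bound, take $\omega(s)=\varsigma_j\operatorname{sign}\sin(\Omega(s-j))$ on $[j,j+1)$ for $1\le j\le k$, and zero elsewhere. As $\Omega\to\infty$, this input tends weak-* to zero. All density terms in (6) therefore tend to zero in norm, by dominated convergence. In the last $p$ derivative channels, the atoms give $C\varsigma\operatorname{sign}\sin(\Omega s)$ on $[0,1)$. Thus $\varrho_*\ge c$. Taking $\varsigma$ Gaussian with covariance $Z$ gives $\gamma_*\ge c_{\rm sdp}$ in the same way.

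We have shown that $c\le\varrho_*\le(1+1/m)c$ and $\gamma_*\ge c_{\rm sdp}$. The construction takes polynomial time and $m$ is arbitrary. Both claims follow from the two facts and Theorem 1(a). □

## 5. Boundary Control Design

For design we make one further assumption.

**A2.** A matrix $K_0$ is given for which $u=K_0y$ makes (1) ISS.

Such a matrix exists whenever some controller (2) gives ISS. Indeed, $\chi_1$ is then bounded away from zero on $\operatorname{Re}s\ge0$. By simultaneous Diophantine approximation, choose $\Omega_j\to\infty$ with $e^{i\Omega_j\tau_l}\to1$ for all $l$. Then $\chi_1(s+i\Omega_j)\to\det(I-A\hat\Delta(s))$. The inversion theorem and Lemma 1 show that $K_0=K_2$ works.

We measure performance by the least gain from $w$ to the plant state $(\xi,v)$. Including the controller state would give the same infima, because its coordinates can be scaled down arbitrarily. Let $\varrho_{\rm ode}$ be the infimum of this gain over all stabilizing controllers (2), of all orders. Let $\varrho_{\rm ode}(K_0)$ be the infimum over those with $K_2=K_0$.

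Let $\mathcal A$ be the set of finite measures on $\mathbb R_+$ consisting of a density and atoms in $\Gamma$. Put

$$
\begin{gathered}
A_0=H+B_uK_0,\qquad B_0=B_v+B_uK_0D_v,\qquad\Theta^0=(\delta_0I-A_0\Delta)^{-1},\\
G=\Delta*\Theta^0B_u,\qquad G_v=\Delta*\Theta^0B_0+D_v\delta_0.
\end{gathered}
$$

With $u=K_0y+\tilde u$ and zero initial data, $y=G*\tilde u+G_v*v$. We use the parametrization of Youla et al. (1976),

$$\tilde u=Q*(y-G*\tilde u),\qquad Q\in\mathcal A.\tag{20}$$

It gives $x=\Phi_x*v$ with $\Phi_x=\Theta^0*(B_0\delta_0+B_uQ*G_v)$. Let $\mathcal T_Q$ be defined by (5)–(6) with this $\Phi_x$ and with $g=g_v$. The plant gain is $\varrho(Q)=\|\mathcal T_Q\|_{\rm pk}$. The operator $\mathcal T_Q$ is affine in $Q$, and both of its norms are continuous in $Q$ by (8).

Enumerate the measures $\delta_t$ for $t\in\Gamma\cap\mathbb R_+$ and the densities $t^ke^{-t}$ for $k\ge0$ as $\psi_1,\psi_2,\dots$. Define

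$$\mathcal Q_j=\Big\{\sum_{i\le j}Q_i\psi_i:\ \text{all entries of the matrices }Q_i\text{ lie in }[-j,j]\Big\}.$$

Each $Q\in\mathcal Q_j$ gives a regular pair. Since $\mathcal Q_j$ is bounded and finite-dimensional, a single discretization achieves $\varepsilon\le1/j$ on all of it. The matrices $F_0,F_1$ are then affine in the $Q_i$. Hence (12) is a pair of LMIs jointly in $b$ and $Q_1,\dots,Q_j$.

**Theorem 3.** *Assume A1 and A2. Let $\gamma_j^2$ be the minimum of $\sum_ib_i$ subject to (12) and $Q\in\mathcal Q_j$, and put $\bar\gamma_j=\gamma_j+1/j$.*

*(a) A minimizer defines a controller (20) made of finitely many ODEs and transport equations. The closed loop is ISS, its plant gain is at most $\bar\gamma_j$, and*

$$\lim_{j\to\infty}\bar\gamma_j\le\sqrt{\pi/2}\,\inf_{Q\in\mathcal A}\varrho(Q)\le\sqrt{\pi/2}\,\varrho_{\rm ode}.$$

*(b) Suppose that only the densities $t^ke^{-t}$ are enumerated. Then a minimizer yields a stabilizing controller (2) with $K_2=K_0$ and plant gain at most $\bar\gamma_j+1/j$, and*

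$$\lim_{j\to\infty}\bar\gamma_j\le\sqrt{\pi/2}\,\varrho_{\rm ode}(K_0).$$

*The infimum of $\varrho_{\rm ode}(K_0)$ over rational matrices satisfying A2 is $\varrho_{\rm ode}$.*

*(c) Choose $m\ge j+1$ with $\sqrt{N/m}\,|F_c|\le1/j$ on $\mathcal Q_j$. If $\bar\gamma_j$ is instead the minimum of $\frac m{m-1}\varrho_m+2/j$ over $\mathcal Q_j$, then (a) and (b) hold with $1$ in place of $\sqrt{\pi/2}$.*

*Proof:* *(i) Realization.* Generate $G*\tilde u$ as $\tilde\xi(t,1)$, where

$$\partial_t\tilde\xi=-\Lambda\partial_z\tilde\xi,\qquad\tilde\xi(t,0)=A_0\tilde\xi(t,1)+B_u\tilde u.$$

Realize $Q$ by transport equations and an ODE whose only pole is $-1$. The closed loop is again of the form (1)–(2), with more transport channels. It is a cascade: $\xi-\tilde\xi$ obeys the static closed loop and drives $Q$, which drives $\tilde\xi$. So each zero of its function $\chi$ is $-1$ or a zero of $\det(I-A_0\hat\Delta)$. Lemma 1 gives ISS.

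*(ii) Convergence.* By the proof of Theorem 1, a minimizer satisfies $\varrho(Q)\le\bar\gamma_j$, and

$$\min_{\mathcal Q_j}\|\mathcal T_Q\|_{\rm ms}\le\bar\gamma_j\le\min_{\mathcal Q_j}\|\mathcal T_Q\|_{\rm ms}+2/j.$$

The functions $t^ke^{-t}$ span a dense subspace of $L^1(\mathbb R_+)$. Indeed, if a bounded function annihilates them, its Laplace transform vanishes to all orders at $1$, so the function is zero. The increasing union of the $\mathcal Q_j$ is therefore dense in $\mathcal A$ in case (a), and in $L^1$ in case (b). Hence

$$\lim_j\bar\gamma_j=\inf_Q\|\mathcal T_Q\|_{\rm ms}\le\sqrt{\pi/2}\,\inf_Q\varrho(Q),$$

with the infima taken over $\mathcal A$ or $L^1$, respectively.

*(iii) Comparison with (2).* Take any stabilizing controller (2). Let $Q$ be the closed-loop response of $\tilde u=u-K_0y$ to a signal added to $y$, with $v=0$. By Lemma 1(c), $Q\in\mathcal A$. In the relation $y=G*\tilde u+G_v*v$, the term $G_v*v$ acts as such a signal. So $\tilde u=Q*G_v*v$, and the controller has plant gain $\varrho(Q)$. If $K_2=K_0$, then $\tilde u=K_1\eta$ and $Q$ has no atoms. This proves (a) and the limit in (b).

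*(iv) ODE implementation.* In case (b), $G*Q\in L^1$. Approximate it by a finite combination $P$ of the $t^ke^{-t}$. Choose a common realization $Q=C_Qe^{R_0t}S_0$ and $P=C_Pe^{R_0t}S_0$, in which $-1$ is the only eigenvalue of $R_0$. Set

$$K_1=C_Q,\qquad K_2=K_0,\qquad R=R_0-S_0C_P,\qquad S=S_0.$$

A Schur complement gives

$$\chi_1=\det(I-A_0\hat\Delta)\,\det(I+\hat P-\hat G\hat Q).$$

If $\|P-G*Q\|<1$, this is bounded away from zero on $\operatorname{Re}s\ge0$, so the loop is ISS. Its parameter in (20) is $Q*(\delta_0I+P-G*Q)^{-1}$, which tends to $Q$ as $P\to G*Q$. By (8), a close enough $P$ raises the gain by at most $1/j$.

Finally, $\kappa$ and $\nu$ depend continuously on $K_2$. Invertible measures form an open set on which inversion is continuous. So $K_2$ can be replaced by a rational matrix while keeping ISS and changing the gain arbitrarily little. This proves (b).

*(v) Lossless version.* By Proposition 1, the objective in (c) lies between $\varrho(Q)$ and $(1+1/j)(\varrho(Q)+1/j)+2/j$. Repeat step (ii) with these bounds. □

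*Remark 2.* Theorem 3 gives no rate in $j$ and makes no comparison with nonlinear controllers. Finding $K_0$ is a separate problem, which we do not convexify.

## 6. Illustrative Examples

We revisit the two examples of Carvalho et al. (2026), with the data printed there, and add a third. All values are obtained analytically. By Theorem 1, the LMI bounds converge to $\gamma_*$.

If $\dot v=-mv+w$ with zero past and $\mathbb E|w|^2\le1$, then $v$ has rms at most $1/m$. With $\tau=1/\lambda$, identity (19) gives

$$
\int_{t-\tau}^t\!\big(\lambda|v|^2+\tau|\dot v|^2\big)=\int_{t-\tau}^t\!\big(\tau|w|^2+(\lambda-m^2\tau)|v|^2\big)+m\tau\big(|v(t-\tau)|^2-|v(t)|^2\big).\tag{21}
$$

### 6.1 Stability Analysis

Their first example has $\Lambda=\operatorname{diag}(7,6)$, $M=-4$, $B_w=1$, $A=0$ and $B=(0.5021,\,0.5)^\top$. The reported radius is $2.7485$.

First omit $\eta$. Substituting (21) in (3) expresses $\|X(t)\|^2$ through values of $|w|^2$ and $|v|^2$ with nonnegative coefficients. The constant input is therefore worst in both norms, and

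$$\varrho_*=\gamma_*=\tfrac14\sqrt{1+0.5021^2+0.5^2}=0.30640\ldots$$

The controller data satisfy $|S|\le0.022$, $|R|\le3.8$, $R+R^\top\le-6.6I$ and $|K_1|\le6\cdot10^{-4}$. These give rms bounds of $0.19$, $0.0013$ and $0.01$ for $y$, $\eta$ and $\dot\eta$. Restoring $\eta$ thus changes both gains by less than $10^{-5}$. The LMI limit is $0.3064$ to four decimals. It agrees with the least gain to that precision and is almost nine times smaller than the reported radius.

The gap can be arbitrarily large. For $m\ge3$, take $u=0$ and

$$\Lambda=\operatorname{diag}(m,1),\qquad H=0,\qquad B_v=(m,1)^\top,\qquad M=-m,\qquad B_w=1.$$

The rms values of $v$ and $\dot v$ are at most $1/m$ and $2$. Hence $\varrho_*^2\le\gamma_*^2\le9+2/m^2<10$.

Now let $V$ satisfy (13). The only atom of $\mu$ is at zero, with derivative rows $(\sqrt m,1)^\top$. Insert in (18) rapidly oscillating inputs supported just to the right of $0$, and then just to the left of $1$. As in the proof of Theorem 2, only the atom contributes in the limit. We obtain $\gamma_V^2\beta'\ge m$ and $\gamma_V^2\beta'e^{-\beta'}\ge1$. Therefore

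$$\gamma_V^2\ge\frac{\max(m,e^{\beta'})}{\beta'}\ge\frac m{\ln m}.$$

Thus no choice of functional in (13), quadratic or not, gives a constant-factor guarantee, even for $n=2$.

### 6.2 Control Design

Their second example has $\Lambda=6I$, $M=-12I$ and $B_w=I$, and the reported radius is $1.5281$. Take their gain $K_2$ as $K_0$, and let $Q=0$. Then $|A_0|\le0.008$ and $|B_0|\le0.15$.

The expectation of (21) is at most $1/24-2\mathbb E|v(t)|^2$. Since $x(t)=\sum_{k\ge0}A_0^kB_0v(t-k/6)$, treating the term $k=0$ together with $v$ gives

$$\|\mathcal T_0\|_{\rm ms}\le\Big(\frac1{144}+\frac{0.15^2}{36}\Big)^{1/2}+\frac{0.008}{0.992}\cdot\frac{0.15}{\sqrt{24}}<0.0873.$$

No controller has gain below $1/12$, because a constant input drives $|v|$ to that value. The bounds of Theorem 3 therefore converge to a number in $[0.0833,\,0.0873]$. This is within 5% of the optimum and more than seventeen times smaller than the reported radius.

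## 7. Concluding Remarks

For every ISS system of the form (1)–(2), two LMIs bound the least H₁ gain within a factor $\sqrt{\pi/2}$, up to an explicit error that can be made arbitrarily small. The factor is sharp, and any smaller one is NP-hard to achieve. Given a stabilizing static gain, the same factor holds asymptotically for boundary control design. Two questions are left open here: whether the size bound for incommensurate speeds can be reduced, and whether the method extends to systems with in-domain coupling.

## References

Bajodek, M., Seuret, A., and Gouaisbaut, F. (2022). On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation. arXiv:2207.08423.

Bamieh, B. and Pearson, J.B. (1992). A general framework for linear periodic systems with applications to H∞ sampled-data control. *IEEE Trans. Automat. Control*, 37, 418–435.

Bastin, G. and Coron, J.-M. (2016). *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Birkhäuser.

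Bastin, G., Coron, J.-M., and Hayat, A. (2020). Input-to-state stability in sup norms for hyperbolic systems with boundary disturbances. arXiv:2004.12026.

Briët, J., Regev, O., and Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13. arXiv:1412.4413.

Broder, A.Z. (1997). On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 21–29.

Carvalho, F.V., Coutinho, D., de Andrade, G., Prieur, C., and Maghenem, M. (2026). H₁-ISS analysis and boundary control design for coupled linear ODEs and hyperbolic PDEs. arXiv:2607.22881.

Coutinho, D., de Andrade, G.A., and de Carvalho, F.V. (2024). L₂ input-to-state stability and stabilization of coupled linear ODE-hyperbolic PDE systems. In *63rd IEEE Conference on Decision and Control*, 7588–7593.

Desoer, C.A. and Vidyasagar, M. (1975). *Feedback Systems: Input-Output Properties*. Academic Press.

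Didier, A., Sieber, J., and Zeilinger, M.N. (2022). A system level approach to regret optimal control. *IEEE Control Systems Letters*, 6.

Ferrante, F. and Prieur, C. (2021). Boundary control design for conservation laws in the presence of measurement disturbances. *Math. Control Signals Systems*, 33.

Grothendieck, A. (1953). Résumé de la théorie métrique des produits tensoriels topologiques. *Bol. Soc. Mat. São Paulo*, 8, 1–79.

Gumussoy, S. and Michiels, W. (2011). Fixed-order H-infinity control for interconnected systems using delay differential algebraic equations. *SIAM J. Control Optim.*, 49. arXiv:2003.09252.

Hale, J.K. and Verduyn Lunel, S.M. (1993). *Introduction to Functional Differential Equations*. Springer.

Hille, E. and Phillips, R.S. (1957). *Functional Analysis and Semi-Groups*. American Mathematical Society.

Hillebrecht, B. and Unger, B. (2026). Estimation of the input-to-state stability gain functions from finite-dimensional approximations. arXiv:2603.00013.

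Karafyllis, I. (2020). On the relation of IOS-gains and asymptotic gains for linear systems. arXiv:2001.06636.

Mironchenko, A. and Prieur, C. (2020). Input-to-state stability of infinite-dimensional systems: recent results and open questions. *SIAM Review*, 62, 529–614.

Nesterov, Yu. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 9, 141–160.

Rietz, R.E. (1974). A proof of the Grothendieck inequality. *Israel J. Math.*, 19, 271–276.

Youla, D.C., Jabr, H.A., and Bongiorno, J.J. (1976). Modern Wiener–Hopf design of optimal controllers, Part II. *IEEE Trans. Automat. Control*, 21, 319–338.
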